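\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\mcA}{\mathcal A}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Boundary Observability for Degenerate Parabolic
Equations with Mixed Dirichlet--Neumann Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
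\maketitle

\begin{abstract}
We give a short proof of the boundary observability inequality of Yang, Gu,
Shokor and Zhou for the parabolic equation with diffusion matrix
$\diag(1,x_2^\al)$, $1\le\al<2$, on a bounded domain in the upper half-plane.
The boundary condition is of Neumann type on $\{x_2=0\}$ and of Dirichlet type
elsewhere, and the normal derivative is observed where the outward normal has a
positive vertical component. We show that a weighted $L^2$ norm of the solution,
squared, is convex in time up to the observed flux, and then apply the mean value
theorem. The proof uses no approximating equations, Hardy inequalities or compact
embeddings. It applies to every such domain of class $C^2$, convex or not, and to
all $0\le\al<2$, and it gives an explicit constant.
\end{abstract}

\section{Introduction}\label{S1}

Observability inequalities for uniformly parabolic equations are usually derived
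from Carleman estimates \cite{FI,LR}. For the degenerate operator
$\pt_x(x^\al\pt_x)$, $\al<2$, such estimates were obtained in \cite{ACF,CMV08}
with weights built on $x^{2-\al}$; see \cite{AAF,CMV16} for two-dimensional
problems. In two dimensions the integrations by parts are harder to justify,
because solutions are less regular near the degenerate boundary.

A second approach is to differentiate a norm of the solution twice in time. This
is the logarithmic convexity method of Agmon and Nirenberg \cite{AN}. Its relation
to the Carleman commutator was developed by Escauriaza, Kenig, Ponce and Vega
\cite{EKPV} and by Phung \cite{Phung}, and it has been applied to one-dimensional
degenerate equations, for instance in \cite{EO}. In \cite{Phung} it yields an
interpolation inequality at one time, from which observability is deduced by a
further argument.

We study the backward problem
\begin{equation}\label{eq}
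\begin{cases}
\pt_t\vp+\Div(A\nabla\vp)=0 &\text{in }\Om\times(0,T),\\
\vp=0 &\text{on }\Ga\times(0,T),\\
A\nabla\vp\cdot\nu=0 &\text{on }\Ga_2^0\times(0,T),\\
\vp(T)=\vp^T &\text{in }\Om.
\end{cases}
\end{equation}
Throughout, $T>0$, $A=\diag(1,x_2^\al)$ with $\al\in[0,2)$, and
$\Om\subset\{x\in\R^2\colon x_2>0\}$ is a bounded domain of class $C^2$ with
outward unit normal $\nu=(\nu_1,\nu_2)$. The relevant parts of the boundary are
\[
\Ga_2^0=\pt\Om\cap\{x_2=0\},\qquad \Ga=\pt\Om\setminus\Ga_2^0,\qquad
\Ga_+=\{x\in\pt\Om\colon\nu_2(x)>0\}.
\]
We fix the constants
\begin{equation}\label{const}
M=\sup_{x\in\Om}|x|,\qquad \ka=2-\al,\qquad \ga=1+\frac{M^\ka}{\ka},\qquad
\Lambda=M\max\{1,M^\al\}.
\end{equation}

Yang, Gu, Shokor and Zhou \cite[Theorem 4.2]{YGSZ} proved that
\begin{equation}\label{obs}
\|\vp(0)\|_{L^2(\Om)}^2\le C_{\al,M,T}\int_0^{T/2}\!\!\int_{\Ga_+}|\pt_\nu\vp|^2\df S\df t
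\qquad\text{for all }\vp^T\in L^2(\Om),
\end{equation}
when $1\le\al<2$, $\Om$ is convex and of class $C^3$, and $\Ga_2^0$ is a segment.
Earlier, Yang and Guo \cite{YG} had treated the weakly degenerate Dirichlet problem
by approximating the domain. Later, Yang and Zhou treated the square \cite{YZ1}
and the cylinder \cite{YZ2} by Carleman estimates; these are product domains.
The proof in \cite{YGSZ}, the only one we know for the domains considered there,
replaces $x_2^\al$ by $(x_2+\rho)^\al$ and establishes a Carleman estimate that is
uniform in $\rho$. It then shows that the solutions and their normal derivatives
converge as $\rho\to0$. This last step relies on Hardy inequalities, a density
theorem, a compact embedding, uniform energy estimates and the Aubin--Lions lemma.

We prove \eqref{obs} by working on \eqref{eq} itself, at one fixed time after
another. Two observations make this possible.
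\begin{enumerate}
\item Second space derivatives are handled only once, in a stationary Rellich
inequality. There the multiplier $x_2\pt_2$ can be replaced by
$(x_2-\e)_+\pt_2$, and the error has a favorable sign. So no regularity near
$\Ga_2^0$ is needed beyond finite energy.
\item For a suitable weight, $H(t)=\|e^{-\xi(t)}\vp(t)\|_{L^2(\Om)}^2$ vanishes at
$t=0$ and $t=T/2$ and satisfies $H''\ge-\Lambda\int_{\Ga_+}|\pt_\nu\vp|^2\df S$.
Ordinary convexity then gives \eqref{obs} at once, with no frequency function,
interpolation inequality or iteration.
\end{enumerate}
The only results we quote, apart from basic Sobolev space calculus, are the
solution of the abstract heat equation and $H^2$ regularity for the uniformly
elliptic Dirichlet problem. Convexity of $\Om$ and the restriction $\al\ge1$ are
not needed. For small $T$ the constant is at most $e^{C/T^2}$, where the
computation in \cite{YGSZ} gives $e^{C/T^8}$. The Green formula and the domain
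approximation theorem of \cite[Theorems 2.15 and 3.7]{YGSZ} are separate results,
which we neither use nor reprove.

Several ingredients are borrowed. The positivity behind the convexity of $H$ is
that of the usual Carleman commutator, and we differentiate $H$ as in
\cite{EKPV,Phung}. Weights that vanish at both ends of the time interval go back
to \cite{FI}. The spatial weight $x_2^{2-\al}$ is that of
\cite{ACF,CMV08,YGSZ}. The use of $\int_\Om\pt_2(x_2z^2)\df x=0$ to absorb the
zero-order term is taken from \cite[Section 4.2]{YGSZ}. The multiplier method is
Rellich's \cite{Rellich}; see \cite{ACL} for the multiplier $x\pt_x$ in a
degenerate problem. Cutting off near a singular set is also a standard device.

Section \ref{S2} sets up the weak solutions and proves the stationary lemmas.
Section \ref{S3} contains the convexity estimate and the main result,
Theorem \ref{main}.

\section{Preliminaries}\label{S2}

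Functions are real valued. We write $\pt_2=\pt/\pt x_2$ and $e_2=(0,1)$, and
denote the inner product and norm of $L^2(\Om)$ by $(\cdot,\cdot)$ and $\|\cdot\|$.

\subsection{Weighted Sobolev space and weak solutions}

Put $a(v,y)=\int_\Om\nabla v\cdot A\nabla y\df x$. Let $C_\Ga^\infty(\overline\Om)$
consist of the functions in $C^\infty(\overline\Om)$ that vanish near
$\overline\Ga$. Let $V=H^1_\Ga(\Om;A)$ be its closure in the Hilbert space
$\{v\in L^2(\Om)\colon a(v,v)<\infty\}$, whose norm is $(\|v\|^2+a(v,v))^{1/2}$.
As in \cite[Definition 3.4]{YGSZ}, a \emph{weak solution} of \eqref{eq} is a
function $\vp\in C([0,T];L^2(\Om))\cap L^2(0,T;V)$ with $\pt_t\vp\in L^2(0,T;V')$,
$\vp(T)=\vp^T$, and
\[
\langle\pt_t\vp(t),y\rangle=a(\vp(t),y)\qquad\text{for all }y\in V
\text{ and a.e. }t\in(0,T).
\]
The Neumann condition is the natural boundary condition of this formulation.

Let $\mcA$ be the nonnegative self-adjoint operator associated with the closed
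form $a$. Thus $v\in D(\mcA)$ and $\mcA v=g$ mean that $v\in V$, $g\in L^2(\Om)$
and $a(v,y)=(g,y)$ for all $y\in V$. In particular $\mcA v=-\Div(A\nabla v)$ in
the sense of distributions. By the standard theory
\cite[Theorems 7.7 and 10.9]{Brezis}, for each $\vp^T\in L^2(\Om)$ the weak
solution exists, is unique, and equals $e^{-(T-t)\mcA}\vp^T$. Hence, with the
graph norm on $D(\mcA)$,
\begin{equation}\label{semigroup}
\vp\in C^\infty([0,T);D(\mcA)),\qquad \pt_t\vp=\mcA\vp,\qquad
t\mapsto\|\vp(t)\|\text{ is nondecreasing}.
\end{equation}

\subsection{The weight and the multiplier}

Define
\[
\eta(x_2)=\frac{x_2^\ka}{\ka},\qquad Bv=2x_2\pt_2v+v .
\]
Then $x_2^\al\eta'=x_2$ and $x_2\eta'=x_2^\ka$. Since $x_2\le M^{\ka/2}x_2^{\al/2}$
on $\Om$, the operator $B\colon V\to L^2(\Om)$ is bounded. It is skew-symmetric:
\begin{equation}\label{skew}
(Bv,y)+(v,By)=2\int_\Om\pt_2(x_2vy)\df x=0\qquad\text{for }v,y\in V.
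\end{equation}
Indeed, $x_2vy$ vanishes on all of $\pt\Om$ if $v,y\in C_\Ga^\infty(\overline\Om)$,
and the general case follows by density.

\begin{lemma}\label{conj}
Multiplication by $\eta$ is a bounded operator on $V$. Hence so is multiplication
by $e^{s\eta}$, and it depends smoothly on $s\in\R$. If $v\in D(\mcA)$, then
$z=e^{s\eta}v$ belongs to $D(\mcA)$ and
\begin{equation}\label{conjeq}
e^{s\eta}\mcA v=\mcA z+sBz-s^2x_2^\ka z .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le\e\le1$ we have $0\le x_2^{\al/2}\eta'(x_2+\e)\le(M+1)^{\ka/2}$ on $\Om$.
With $\e=0$, this shows that multiplication by $\eta$ is bounded for the norm of
$V$. If $v\in C_\Ga^\infty(\overline\Om)$, the same bound and dominated convergence
show that the functions $\eta(x_2+\e)v\in C_\Ga^\infty(\overline\Om)$ converge to
$\eta v$ in that norm as $\e\to0^+$. So $\eta V\subset V$. The assertion about
$e^{s\eta}$ follows from the exponential series.

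Let $v\in D(\mcA)$ and $y\in V$. Since $A\nabla e^{s\eta}=sx_2e^{s\eta}e_2$ and
$x_2e^{s\eta}\pt_2v=x_2\pt_2z-sx_2^\ka z$, the product rule and \eqref{skew} give
\begin{align*}
a(z,y)-a(v,e^{s\eta}y)
&=s\int_\Om x_2\,(z\,\pt_2y-y\,\pt_2z)\df x+s^2(x_2^\ka z,y)\\
&=-s(Bz,y)+s^2(x_2^\ka z,y).
\end{align*}
As $a(v,e^{s\eta}y)=(e^{s\eta}\mcA v,y)$, this proves that $z\in D(\mcA)$ and that
\eqref{conjeq} holds.
\end{proof}

\subsection{A Rellich inequality}

We use the following classical fact \cite[Theorem 8.12]{GT}. If $\widetilde A$ is
Lipschitz and uniformly elliptic on the bounded $C^2$ domain $\Om$, and
$y\in H^1_0(\Om)$ satisfies $\Div(\widetilde A\nabla y)=g\in L^2(\Om)$, then
$y\in H^2(\Om)$ and $\|y\|_{H^2(\Om)}\le C(\|g\|+\|y\|)$.

\begin{lemma}\label{rellich}
The map $v\mapsto\pt_\nu v$ is bounded from $D(\mcA)$ to $L^2(\Ga_+)$, and
\begin{equation}\label{rel}
(\mcA v,Bv)\ge\ka\int_\Om x_2^\al|\pt_2v|^2\df x-\Lambda\int_{\Ga_+}|\pt_\nu v|^2\df S
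\qquad\text{for all }v\in D(\mcA).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1. Regularity away from $\Ga_2^0$.}
Let $\e>0$, and let $\chi(x_2)$ be smooth, equal to $0$ for $x_2\le\e/2$ and to $1$
for $x_2\ge\e$. Multiplication by $\chi$ maps $C_\Ga^\infty(\overline\Om)$ into
$C_0^\infty(\Om)$, and therefore maps $V$ into $H^1_0(\Om)$. With
$\widetilde A=\diag(1,\max\{x_2,\e/2\}^\al)$ we have
\[
\Div(\widetilde A\nabla(\chi v))=-\chi\mcA v+2x_2^\al\chi'\pt_2v+(x_2^\al\chi')'v
\in L^2(\Om).
\]
So $v\mapsto\chi v$ is bounded from $D(\mcA)$ to $H^2(\Om)\cap H_0^1(\Om)$. On
$\Ga_2^0$ we have $\nu=-e_2$, so the compact set $\{x\in\pt\Om\colon\nu_2\ge0\}$
lies in $\{x_2>\e\}$ for small $\e$. The trace theorem now gives the first
assertion.

\textit{Step 2. The inequality.}
Let $q=\max\{x_2-\e,0\}$ and
\[
X=q\,\big(2\,\pt_2v\;A\nabla v-(\nabla v\cdot A\nabla v)\,e_2\big).
\]
By Step 1, $X\in W^{1,1}(\Om)$. It vanishes for $x_2\le\e$. For $x_2>\e$, the terms
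$\pm2qA\nabla v\cdot\nabla\pt_2v$ cancel in its divergence, and $q\le x_2$, so
\begin{align*}
\Div X&=\Big(2-\al\frac q{x_2}\Big)x_2^\al|\pt_2v|^2-\nabla v\cdot A\nabla v
-2q\,\pt_2v\,\mcA v\\
&\ge\ka x_2^\al|\pt_2v|^2-\nabla v\cdot A\nabla v-2q\,\pt_2v\,\mcA v .
\end{align*}
On $\pt\Om\cap\{x_2>\e\}$ we have $\nabla v=(\pt_\nu v)\nu$, and hence
$X\cdot\nu=q\,\nu_2\,(\nu\cdot A\nu)|\pt_\nu v|^2$. This is at most
$\Lambda|\pt_\nu v|^2$ on $\Ga_+$ and is nonpositive elsewhere. The divergence
theorem gives
\[
\int_{\Om\cap\{x_2>\e\}}\big(\ka x_2^\al|\pt_2v|^2-\nabla v\cdot A\nabla v
-2q\,\pt_2v\,\mcA v\big)\df x\le\Lambda\int_{\Ga_+}|\pt_\nu v|^2\df S .
\]
Let $\e\to0^+$. Dominated convergence applies because
$|q\,\pt_2v|\le|x_2\pt_2v|\in L^2(\Om)$. Since
$a(v,v)+2(\mcA v,x_2\pt_2v)=(\mcA v,Bv)$, we obtain \eqref{rel}.
\end{proof}

\section{Convexity estimate and observability}\label{S3}

Let $\vp$ be the weak solution of \eqref{eq} with $\vp^T\in L^2(\Om)$. Put
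$\tau=T/2$ and, for $0<t<\tau$,
\[
K=\frac{8\tau+6\ga}{\ka},\qquad
\Theta(t)=\frac K{t^2}+\frac K{(\tau-t)^2},\qquad
\xi=\Theta\,(\ga-\eta).
\]
By \eqref{const}, $1\le\ga-\eta\le\ga$ on $\overline\Om$. Since
$t^{-4}+(\tau-t)^{-4}\le\Theta^2/K^2$, we have $|\Theta'|\le2\tau\Theta^2/K$ and
$0<\Theta''\le6\Theta^2/K$. The choice of $K$ therefore gives
\begin{equation}\label{theta}
4|\Theta'|\le\ka\Theta^2,\qquad 0<\ga\Theta''\le\ka\Theta^2 .
\end{equation}

\subsection{Convexity estimate}

\begin{proposition}\label{convex}
The function $H(t)=\|e^{-\xi(t)}\vp(t)\|^2$ is smooth on $(0,\tau)$, and
\[
H''(t)\ge-\Lambda\int_{\Ga_+}|\pt_\nu\vp(t)|^2\df S\qquad\text{for }0<t<\tau .
\]
\end{proposition}

\begin{proof}
\textit{Step 1. Computation.}
Let $z=e^{-\xi}\vp$. By \eqref{semigroup} and Lemma \ref{conj} with $s=\Theta(t)$,
we have $z\in C^\infty((0,\tau);V)$, $z(t)\in D(\mcA)$ for every $t$, and
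\begin{equation}\label{zeq}
\pt_tz=(\mcA-p)z+\Theta Bz,\qquad\text{where }p=\Theta^2x_2^\ka+\Theta'(\ga-\eta).
\end{equation}
So $H=\|z\|^2$ is smooth. Since $(Bz,z)=0$,
\[
\tfrac12H'=a(z,z)-(pz,z).
\]
We differentiate again. As $\pt_tz\in V$, we have $a(z,\pt_tz)=(\mcA z,\pt_tz)$,
and thus
\[
\tfrac12H''=2\big((\mcA-p)z,\pt_tz\big)-(z\,\pt_tp,z).
\]
At each time $p$ is an affine function of $\eta$, so $pz\in V$. Then \eqref{skew}
with $v=pz$ and $y=z$ gives $(pz,Bz)=-(x_2z\,\pt_2p,z)$. Inserting \eqref{zeq},
we arrive at
\begin{equation}\label{second}
\tfrac12H''=2\|(\mcA-p)z\|^2+2\Theta(\mcA z,Bz)
+\int_\Om(2\Theta x_2\pt_2p-\pt_tp)\,z^2\df x .
\end{equation}

\textit{Step 2. Estimates.}
By \eqref{theta},
\[
2\Theta x_2\pt_2p-\pt_tp=(2\ka\Theta^3-4\Theta\Theta')x_2^\ka-\Theta''(\ga-\eta)
\ge\ka\Theta^3x_2^\ka-\ka\Theta^2 .
\]
In \eqref{second} we drop the first term and apply Lemma \ref{rellich} to the
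second, keeping half of its positive part. This gives
\[
\tfrac12H''\ge\ka\Theta\int_\Om\big(x_2^\al|\pt_2z|^2+\Theta^2x_2^\ka z^2-\Theta z^2\big)\df x
-2\Lambda\Theta\int_{\Ga_+}|\pt_\nu z|^2\df S .
\]
The identity $(Bz,z)=0$ says that $-\|z\|^2=2\int_\Om x_2z\,\pt_2z\df x$. Since
$\al+\ka=2$, the integral over $\Om$ equals
\[
\big\|x_2^{\al/2}\pt_2z+\Theta x_2^{\ka/2}z\big\|^2\ge0 .
\]
On $\Ga_+$ we have $\vp=0$, so
$|\pt_\nu z|=e^{-\xi}|\pt_\nu\vp|\le e^{-\Theta}|\pt_\nu\vp|$. The proposition
follows because $4\Theta e^{-2\Theta}\le2/e<1$.
\end{proof}

\subsection{Observability inequality}

\begin{theorem}\label{main}
Let $\Om\subset\{x_2>0\}$ be a bounded planar domain of class $C^2$, and let
$\al\in[0,2)$, $T>0$ and $\vp^T\in L^2(\Om)$. If $\vp$ is the weak solution of
\eqref{eq}, then $\pt_\nu\vp\in L^2(\Ga_+\times(0,T/2))$ and
\[
\|\vp(0)\|_{L^2(\Om)}^2\le\frac{\Lambda T}{8}
\exp\Big(\frac{128\,\ga\,(2T+3\ga)}{\ka\,T^2}\Big)
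\int_0^{T/2}\!\!\int_{\Ga_+}|\pt_\nu\vp|^2\df S\df t ,
\]
where $\ka$, $\ga$ and $\Lambda$ are given by \eqref{const} and depend only on
$\al$ and $M$. The inequality remains true if the time integral is taken over
$(0,T)$, in which case its value may be $+\infty$.
\end{theorem}

\begin{proof}
By \eqref{semigroup} and Lemma \ref{rellich}, $\pt_\nu\vp\in C([0,T);L^2(\Ga_+))$.
This proves the first assertion, and shows that the last one follows from the
stated inequality.

Since $0\le H(t)\le e^{-2\Theta(t)}\|\vp^T\|^2$, the function $H$ extends
continuously to $[0,\tau]$ with $H(0)=H(\tau)=0$. By the mean value theorem there
are $t_1\in(0,\tau/2)$ and $t_2\in(\tau/2,\tau)$ such that
$H'(t_1)=\frac2\tau H(\tau/2)=-H'(t_2)$. Proposition \ref{convex} then gives
\[
\frac4\tau H(\tau/2)=-\int_{t_1}^{t_2}H''\df t
\le\Lambda\int_0^\tau\!\!\int_{\Ga_+}|\pt_\nu\vp|^2\df S\df t .
\]
Finally, $\xi(\tau/2)\le\ga\Theta(\tau/2)=8\ga K/\tau^2$, so \eqref{semigroup} yields
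\[
\|\vp(0)\|^2\le\|\vp(\tau/2)\|^2\le e^{16\ga K/\tau^2}H(\tau/2).
\]
Combining the last two inequalities, with $\tau=T/2$ and $K=(4T+6\ga)/\ka$,
proves the theorem.
\end{proof}

\end{document}
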